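# Perturbation-based Inference for Synthetic Control: How Many Perturbations Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Koo and Guo (2025) construct a confidence interval for the weight-robust treatment effect by aggregating $M$ randomly perturbed optimization problems, and prove coverage when $M\to\infty$ before the sample size does. We determine the order of $\log M$ needed for uniform asymptotic coverage. We assume equal pre- and post-treatment lengths, bounded control means, asymptotically normal moment estimators with bounded variances, $N$ controls, and a weight-shift tolerance $\lambda\in[e^{-N},1/2]$. With the published filtering step, the answer is $\frac{N^2}{4}\log\frac{N}{\log N}+O(N^2)$, and nearly collinear controls are the worst case. Without filtering, it is of order $N$. If the treated unit also has residual noise and the controls share a post-treatment shock, it falls to order $\lambda^{-1}\log(1+N\lambda)$, so polynomially many perturbations suffice for fixed $\lambda$. No other filter, deterministic relaxation of the constraint, or rescaling of the perturbations improves the last two orders. For bounded i.i.d. data, the polynomial upper bound extends to $N$ far larger than the sample size. We also show that the error of the best perturbation decays exactly as $1/M$.

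## 1 Introduction

The synthetic control (SC) method (Abadie et al., 2010) predicts the untreated outcome of a treated unit by a convex combination of controls. Koo and Guo (2025), henceforth KG, allow the weights to be weakly determined and to shift after treatment. Their estimand, the weight-robust treatment effect (WRoTE), is the effect closest to zero among those compatible with the pre-treatment moments.

The WRoTE is determined by linear programs with estimated coefficients, so its estimator can have a non-normal limit. KG therefore perturb the coefficients $M$ times, filter the draws, and report a union of normal intervals. Their theory leaves two questions open.

- **Coverage with finitely many draws.** Their Theorem 5 sends $M\to\infty$ first, whereas their numerical work uses $M=500$.
- **Accuracy of the best draw.** Their Theorem 8 bounds its error by a multiple of $M^{-1/(2p)}$, where $p=1+N(N+5)/2$ is the number of perturbed coefficients. With $n$ observations per period, that bound falls below the sampling error only when $M\gg n^{p/2}$.

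The dependence on $p$ could come from the proof or from the procedure. We show how much comes from each.

### 1.1 Our Results and Contributions

We call the least $M$ that gives uniform asymptotic coverage the *perturbation budget*. The table summarizes our bounds for $e^{-N}\le\lambda\le1/2$, under the boundedness and normality conditions of Assumption 1.

| Procedure | Further condition | Logarithm of the budget |
|---|---|---|
| KG's filter | none | $\frac{N^2}{4}\log\frac{N}{\log N}+O(N^2)$ |
| No filter | none | order $N$ |
| No filter | residual noise and a common shock (Assumption 2) | order $\lambda^{-1}\log(1+N\lambda)$ |

Our contributions are as follows.

1. We prove matching upper and lower bounds in all three rows (Theorems 1 and 3). In the last row the budget is $N^{\Theta(1/\lambda)}$ for fixed $\lambda$ and large $N$. Thus the sensitivity parameter chosen by the analyst determines the computational cost of valid inference.
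2. For bounded i.i.d. data satisfying Assumption 2, we prove coverage with $N^{C/\lambda}$ draws whenever $\log N=o(\lambda^2n)$ (Theorem 2).
3. For the unrelaxed perturbed problems, we improve the exponent $1/(2p)$ to $1$. No design admits a faster rate (Theorem 4).

### 1.2 Other Related Works

**Perturbation-based inference.** KG build on Guo (2024) and Xie and Wang (2024). Guo and KG justify the union by showing that some draw is close to the entire population parameter. Zheng et al. (2025) invoke Gaussian isoperimetry to support perturbation with general nuisance learners. Our Lemma 3 uses the same inequality, and we claim no novelty for that idea. Our work lies in determining the probability that a draw falls on each side of the truth. We know of no earlier matching bounds on the budget for the WRoTE.

**Resampling and random matrices.** In regular problems, very few bootstrap draws can suffice even in growing dimension (Lam and Liu, 2023). Bootstrap failure at non-differentiable points is classical (Andrews, 2000; Fang and Santos, 2019), and our order-$N$ example is the familiar maximum of tied means. Dean and Majumdar (2006) found that a matrix from the Gaussian orthogonal ensemble is positive definite with probability $3^{-N^2/4+o(N^2)}$. The additional logarithm in our first row arises because KG impose positivity together with an entrywise bound.

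**Inference for linear programs.** Cho and Russell (2024), Voronin (2025), and Budanova and Mbakop (2026) develop other procedures for estimated linear programs. Our lower bounds concern perturbation and aggregation, and do not apply to those procedures.

**Notation.** We write $\Delta^N$ for the simplex, $\mathbf 1$ for the vector of ones, and $\|A\|_{\max}$ for the largest absolute entry of $A$. The standard normal distribution function is $\Phi$, with $\bar\Phi=1-\Phi$ and $\bar\Phi(z_q)=q$. The symbol $\mathbb P^*$ denotes probability given the data. We fix $\alpha_0\in(0,0.01]$, $\alpha\in(\alpha_0,1)$ and $K\ge12$, and set $\alpha'=\alpha-\alpha_0$. Positive constants $c,C$ depend only on $(K,\alpha,\alpha_0)$.

## 2 Perturbation-based Inference: Setup and Assumptions

### 2.1 The Estimand and the Confidence Interval

We observe the treated outcome $Y_t$ and the controls $X_t\in\mathbb R^N$ at $n$ times before treatment and $n$ times after. Let $\Sigma$ and $\gamma$ be the pre-treatment averages of $\mathbb EX_tX_t^\top$ and $\mathbb EX_tY_t$. Let $\mu_Y$ and $\mu$ be the post-treatment averages of $\mathbb EY_t$ and $\mathbb EX_t$. As in KG, we assume throughout that
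$$\gamma=\Sigma\beta^{(0)}\quad\text{for some }\beta^{(0)}\in\Delta^N.$$
Identifying symmetric matrices with their lower triangles, write $\theta=(\mu_Y,\mu,\Sigma,\gamma)\in\mathbb R^p$. Its four blocks are indexed by $B\in\{Y,\mu,\Sigma,\gamma\}$.

For $\theta'=(\mu_Y',\mu',\Sigma',\gamma')$ and $\rho\ge0$, let $\ell_\rho(\theta')$ and $u_\rho(\theta')$ be the minimum and maximum of $\beta^\top\mu'$ over
$$\{\beta\in\Delta^N:\|\gamma'-\Sigma'\beta\|_\infty\le\lambda+\rho\}.$$
The attainable counterfactual mean closest to $\mu_Y'$, and the WRoTE, are
$$F_\rho(\theta')=\max\{\ell_\rho(\theta'),\min\{\mu_Y',u_\rho(\theta')\}\},\qquad \tau^*=\mu_Y-F_0(\theta).$$

Let $\widehat\theta$ be the sample analogue of $\theta$, and put $Z=\sqrt n(\widehat\theta-\theta)$. Let $\widehat V_B\succeq0$ estimate the covariance of $Z_B$. Define the block-diagonal matrix $\widehat Q$ by
$$\widehat Q_Y=\widehat V_Y,\qquad \widehat Q_B=\widehat V_B+\|\widehat V_B\|_{\max}I\quad(B\ne Y).$$
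KG draw $\zeta^{[1]},\dots,\zeta^{[M]}$ independently from $\mathcal N(0,\widehat Q)$ and set
$$\theta^{[m]}=\widehat\theta+\zeta^{[m]}/\sqrt n,\qquad \widehat\tau^{[m]}=\widehat\mu_Y-F_\rho(\theta^{[m]}).$$
The $m$-th interval is $\widehat\tau^{[m]}\pm z_{\alpha'/2}(\widehat V_Y/n)^{1/2}$, and is empty if the program is infeasible. With $\bar z=z_{\alpha_0/(2p)}$, they retain draw $m$ if
$$\Sigma^{[m]}\succeq0\quad\text{and}\quad|\zeta_j^{[m]}|\le1.1\,\bar z\,\widehat Q_{jj}^{1/2}\ \text{ for all }j.\tag{1}$$
The *filtered* confidence interval (CI) is the union of the retained intervals. The *unfiltered* CI is the union of all $M$ intervals.

### 2.2 The Perturbation Budget

A *design* is a sequence of data distributions indexed by $n$, so population quantities may vary with $n$. Except in Theorem 2, $N$ and $\lambda$ are fixed as $n\to\infty$.

**Assumption 1.** We have $\|\mu\|_\infty\le K$. For each block there is $V_B\succeq0$ with $K^{-1}\le\|V_B\|_{\max}\le K$ and $\widehat V_B-V_B\to0$ in probability. The Lévy–Prokhorov distance between the law of $Z_B$ and $\mathcal N(0,V_B)$ tends to zero.

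Assumptions 2 and 3 of KG imply this condition for some $K$. We also allow singular $V_B$, which occur when the controls are exactly collinear.

**Assumption 2.** We have $V_\gamma\succeq\Sigma/K$ and $V_\mu\succeq\mathbf 1\mathbf 1^\top/K$.

For i.i.d. data, the first inequality holds if $\operatorname{Var}(Y_t\mid X_t)\ge1/K$ before treatment. The second holds if the post-treatment controls share an independent additive shock of variance at least $1/K$.

**Definition.** The *budget* of a CI over a class of designs is the least $M$ for which some deterministic sequence $\rho=\rho_n\ge0$ gives
$$\liminf_{n\to\infty}\mathbb P(\tau^*\in\mathrm{CI})\ge1-\alpha\quad\text{for every design in the class.}$$

In practice, KG increase $\rho$ until enough perturbed programs are feasible. For fixed $M$ and $\lambda>0$, all of them are feasible with probability tending to one. That rule then returns its deterministic starting value, so our lower bounds cover it.

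## 3 The Budget without Filtering

### 3.1 Matching Bounds

Define
$$\Lambda=\min\{N,1/\lambda\},\qquad H=\Lambda\log(2N/\Lambda).$$
Up to universal constant factors, $H$ equals $\lambda^{-1}\log(1+N\lambda)$.

**Theorem 1.** *Let $N\ge3$ and $e^{-N}\le\lambda\le1/2$. Let $M_1$ be the budget of the unfiltered CI under Assumption 1, and $M_2$ its budget under Assumptions 1 and 2. Then*
$$cN-C\le\log M_1\le CN,\qquad cH-C\le\log M_2\le CH.$$
*The upper bounds hold with $\rho=0$. The lower bounds also hold for the convex hull of the $M$ intervals, and hence for every filtering rule. They continue to hold, with the same constants, if the draws have covariance $\sigma^2\widehat Q$ for any fixed $\sigma\ge0$.*

The upper bound on $M_2$ uses a special feature of the WRoTE: the matrix $\Sigma$ defines the constraints and also bounds the covariance of $\widehat\gamma$ from below. If $\beta^\circ$ is an optimal weight, shifting $\gamma$ along $\Sigma(\beta^\circ-\beta^{(0)})/\lambda$ relaxes all active moment constraints at once. The opposite shift tightens them.

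A shift of size $t$ in this direction costs order $t^2/\lambda$ in log-probability, however many constraints are active. Keeping the remaining noise below $t$ costs order $Ne^{-ct^2}$. Balancing the two costs gives $H$.

The lower bound on $M_2$ uses about $\Lambda$ independent groups, each with about $N/\Lambda$ tied constraints. Every group biases the perturbed value in the same direction. A relaxation $\rho$ that removes this bias creates the opposite bias in a design without ties. Both designs are fixed and Gaussian, with nonsingular $\Sigma$ and no weight shift.

### 3.2 A Growing Number of Controls

The same direction can be used when $N$ exceeds $n$.

**Theorem 2.** *Suppose the observations are i.i.d. within each period and all outcomes are bounded by $K$ in absolute value. Let $V_B$ and $\widehat V_B$ be the population and unbiased sample covariances of the summands of $\widehat\theta_B$. Suppose $\|V_B\|_{\max}\ge1/K$ and Assumption 2 holds. Allow $N\ge3$ and $\lambda\in(0,1/2]$ to vary with $n$, with $\log N=o(\lambda^2n)$.*

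*There are constants $C_0,C$ with the following property. Take $\rho=0$ and $M\ge N^{C/\lambda}$, and replace (1) by $\|\zeta^{[m]}\|_\infty\le C_0\sqrt{\log N}$. Then $\liminf_n\mathbb P(\tau^*\in\mathrm{CI})\ge1-\alpha$. With probability tending to one, the diameter of the CI is at most $C\sqrt{\log N}/(\lambda\sqrt n)$.*

The diameter has the same $1/(\lambda\sqrt n)$ scaling as KG's fixed-$N$ length bound.

## 4 The Budget with Filtering

The perturbation adds independent noise to every entry of the lower triangle of $\widehat\Sigma$. When the controls are highly correlated, this noise almost always creates a negative eigenvalue, and (1) discards the draw.

**Theorem 3.** *Let $N\ge3$ and $e^{-N}\le\lambda\le1/2$. Under Assumption 1, with or without Assumption 2, the budget $M_f$ of the filtered CI satisfies*
$$\Big|\log M_f-\frac{N^2}{4}\log\frac{N}{\log N}\Big|\le CN^2.$$
*The upper bound holds with $\rho=0$.*

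The lower bound uses controls whose correlation tends to one. For a fixed nonsingular $\Sigma$, the eigenvalue condition eventually becomes harmless. The next result quantifies its effect at any sample size and needs no model assumptions.

**Proposition 1.** *Suppose $d=\|\widehat V_\Sigma\|_{\max}>0$, and let $U\in\mathbb R^{N\times k}$ have orthonormal columns. Put*
$$q=\frac{k(k+1)}2,\quad s_0=\sqrt{\frac nd}\operatorname{tr}(U^\top\widehat\Sigma U),\quad c_k=\frac{2^{(N-q)/2}}{(2\pi)^{k/2}}\prod_{j=1}^k\Gamma\Big(\frac{j+1}2\Big).$$

*(i) With $s_1=s_0+1.6\bar zN(1+\sqrt{N-k})$, a draw satisfies (1) with conditional probability at most $c_k(es_1/q)^q$.*

*(ii) If $\widehat V_\Sigma$ is the sample covariance of $X_tX_t^\top$, then for every $x>0$,*
$$\mathbb P^*(\Sigma^{[m]}\succeq0)\le c_k\,x^{-q}\exp\Big\{xs_0+\frac{x^2}2\Big(2k-\frac{k^2}N+s_0^2\Big)\Big\}.$$

**Remark 1 (KG's simulation design).** Their setting (S2) has $N=10$, $n=25$ and equicorrelation $0.95$. Let $U$ span the orthogonal complement of $\mathbf 1$ and the pre-treatment mean. Then $k=8$ and $c_8<4.3\times10^{-5}$. The population analogue of $s_0$ is $0.4\sqrt{25/7.76}\approx0.72$.

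For every data set with $s_0\le1$, part (ii) with $x=1.8$ bounds the retention probability by $5\times10^{-6}$. With $M=500$, the printed algorithm then returns the empty set with probability above $0.997$. KG report at least nominal coverage in this setting, which suggests that their software treats the eigenvalue condition differently. We have not inspected the software.

## 5 Accuracy of the Best Perturbation

Consider any of the three settings of Theorems 1 and 3, with $\rho=0$. Let $\log R$ be the corresponding upper bound on the logarithm of the budget, with $C$ sufficiently large. Define
$$E_M=\min_m|F_0(\theta^{[m]})-F_0(\theta)|,$$
where the minimum runs over feasible retained draws and is infinite if there are none. This is the quantity in Theorem 8 of KG, computed without relaxation.

**Theorem 4.** *For every design in the class, every $x>0$, and every sequence $M=M_n\ge Rx$,*
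$$\liminf_{n\to\infty}\mathbb P\Big(E_M\le\frac{Rx}{M\sqrt n}\Big)\ge1-\frac{\alpha_0}2-e^{-x},\qquad \limsup_{n\to\infty}\mathbb P\Big(E_M\le\frac{x}{M\sqrt n}\Big)\le C\sqrt N\,x.$$

The dimension therefore affects the constant $R$ but not the exponent of $M$.

## 6 Conclusion and Discussion

For $\lambda>0$, perturbation-based inference for the WRoTE is valid with a number of draws that does not grow with $n$. Our results suggest dropping the eigenvalue condition in (1), since the perturbed linear programs are well defined without it. The remaining cost, $\exp\{\Theta(H)\}$ under Assumptions 1 and 2, cannot be removed by filtering, rescaling, or a deterministic relaxation.

We have not optimized the constants, so the upper bounds do not prescribe a practical value of $M$. The case $\lambda=0$ and periods of unequal length are not treated here.

# Appendix

Appendix A proves the theorems and propositions. Appendix B proves the three supporting lemmas.

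## A Proofs of Theorems and Propositions

### A.1 Preliminaries

We use the following standard facts.

- **(F1)** Under a centered Gaussian law, an intersection of symmetric slabs has probability at least the product of their probabilities (Šidák, 1967).
- **(F2)** If $\zeta\sim\mathcal N(0,Q)$ and $S=-S$, then $\mathbb P(\zeta\in x+S)\ge e^{-x^\top Q^{-1}x/2}\,\mathbb P(\zeta\in S)$. This follows from a change of measure and Jensen's inequality.
- **(F3)** If a set has standard Gaussian measure $\Phi(x)$, its closed Euclidean $r$-neighborhood has measure at least $\Phi(x+r)$ (Borell, 1975).
- **(F4)** The standard Gaussian law conditioned on a convex set of positive measure is a 1-Lipschitz image of the standard Gaussian law (Caffarelli, 2000).
- **(F5)** Let $\Xi$ be the minimum of $b$ centered, jointly Gaussian variables. If their variances are at most $v$, then $\mathbb P(|\Xi-\mathbb E\Xi|\ge x)\le2e^{-x^2/(2v)}$. If all pairwise differences have variance at least $\omega^2$, then $\mathbb E\Xi\le-c\omega\sqrt{\log b}$ (Boucheron et al., 2013, Chapters 5 and 13).
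- **(F6)** Let $\Gamma_k(a)=\pi^{k(k-1)/4}\prod_{j=1}^k\Gamma(a-\frac{j-1}2)$. With $dA$ denoting Lebesgue measure on the lower triangle (Muirhead, 1982),
$$\int_{A\succeq0}e^{-x\operatorname{tr}A}\,dA=\frac{\Gamma_k(\frac{k+1}2)}{x^{k(k+1)/2}},\qquad\int_{0\preceq A\preceq I}dA=\frac{\Gamma_k(\frac{k+1}2)^2}{\Gamma_k(k+1)}.$$

A draw has local coordinates $\delta=\sqrt n(\theta^{[m]}-\theta)=Z+\zeta$. Define
$$\Psi(\delta)=\sqrt n\{F_0(\theta+\delta/\sqrt n)-F_0(\theta)\},\qquad D=\{\delta:\|\delta\|_\infty\le\lambda\sqrt n/4\}.$$
When $\rho=0$,
$$\sqrt n(\widehat\tau^{[m]}-\tau^*)=Z_Y-\Psi(\delta).\tag{2}$$
The following lemmas hold for every $n$, provided $\|\mu\|_\infty\le K$ and $0<\lambda\le1/2$.

**Lemma 1.** *On $D$ the programs are feasible, and $|\Psi(\delta)-\Psi(\delta')|\le(17K/\lambda)\|\delta-\delta'\|_\infty$.*

**Lemma 2.** *For each sign $\varsigma=\pm1$, there are nonrandom $w,a\in\mathbb R^N$ with*
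$$\|w\|_1\le1,\qquad\|\Sigma a\|_\infty\le1,\qquad a^\top\Sigma a\le2/\lambda,$$
*for which the following holds. Put $h=(\varsigma,\varsigma\mathbf 1,0,2\Sigma a)$ and*
$$S_t=\{x\in\mathbb R^p:\max(|x_Y|,\|x_\mu\|_\infty,\|x_\Sigma w\|_\infty,\|x_\gamma\|_\infty)\le t\}.$$
*Then $\varsigma\Psi\ge0$ on $(th+S_t)\cap D$ whenever $0<t\le\lambda\sqrt n/2$.*

**Lemma 3.** *Let $\delta$ be Gaussian with nonsingular covariance and coordinate variances at most $4K$. Let $\mathcal C\subseteq D$ be closed and convex, and put $L=34K^{3/2}/\lambda$. If $\mathbb P(\delta\in\mathcal C,\ \varsigma\Psi(\delta)\ge0)\ge p_0>0$ for both signs, then*
$$\mathbb P(\delta\in\mathcal C,\ |\Psi(\delta)|\le\eta)\ge p_0\eta/(4L)\qquad(0<\eta\le L).$$

Under Assumption 1, let $\mathcal G_0$ be the event that every $\widehat V_B-V_B$ has operator norm at most $1/(2K)$ and $\|Z\|_\infty\le n^{1/4}$. Its probability tends to one. On $\mathcal G_0$,
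$$\widehat Q\succeq I/(2K),\qquad\widehat Q_{jj}\le4K,\qquad\widehat Q_B\succeq V_B/2.\tag{3}$$
We write $|x|_*^2=x^\top\widehat Q^{-1}x$.

### A.2 The Success Probability of One Draw

**Proposition 2.** *In each of the three settings of Section 5, there is a data event $\mathcal G$ with $\liminf_n\mathbb P(\mathcal G)\ge1-\alpha_0/2$ such that, on $\mathcal G$ and for all large $n$,*
$$\mathbb P^*(\text{the draw is retained and }|\Psi(\delta)|\le\eta)\ge\eta/R\qquad\text{for all }\eta\in(0,1].$$

*Proof.* Since $\lambda\ge e^{-N}$, we have $\log(4L)\le C\Lambda$. By Lemma 3, it suffices to bound $p_0$ from below.

**The unfiltered CI.** Take $\mathcal C=D$. Put $\Lambda'=\Lambda$ if Assumption 2 is imposed, and $\Lambda'=N$ otherwise. Set $t^2=32K\log(2N/\Lambda')$ and fix a sign.

The set $S_{t/2}$ is an intersection of $3N+1$ symmetric slabs. Because $\|w\|_1\le1$, each defining linear form has variance at most $4K$ under $\mathcal N(0,\widehat Q)$ on $\mathcal G_0$. By (F1) and $2\bar\Phi(x)\le e^{-x^2/2}$,
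$$\mathbb P^*(\zeta\in S_{t/2})\ge\Big(1-\frac{\Lambda'}{2N}\Big)^{3N+1}\ge e^{-4\Lambda'}.\tag{4}$$

We next control the sampling error. The set $S_{t/2}$ is a product over the four blocks. By the same calculation, its factor $S_B$ has $\mathcal N(0,V_B)$-measure at least $e^{-4\Lambda'}$. By (F3), the set
$$S_B+\{V_B^{1/2}g:\|g\|_2\le\sqrt{8\Lambda'}+C\}$$
has measure at least $1-\alpha_0/16$. By Assumption 1, $Z_B$ lies within Euclidean distance one of this set with probability at least $1-\alpha_0/16-o(1)$.

Let $\mathcal G$ be the intersection of $\mathcal G_0$ with these events for the four blocks and both signs. On $\mathcal G$, (3) gives a decomposition
$$Z=Z'+Z'',\qquad Z'\in S_{t/2},\qquad|Z''|_*^2\le C\Lambda'.$$

The first part of (3) gives $|h|_*^2\le2K(5N+1)$. Under Assumption 2, the last part also gives
$$|h|_*^2\le2K+2K+8K\,a^\top\Sigma a\le C/\lambda.$$
In both cases $|h|_*^2\le C\Lambda'$.

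If $\zeta\in th-Z''+S_{t/2}$, then $\delta\in th+S_t$. Hence (F2) and (4) yield
$$\mathbb P^*(\delta\in th+S_t)\ge\exp\{-t^2|h|_*^2-|Z''|_*^2-4\Lambda'\}\ge\exp\{-C\Lambda'\log(2N/\Lambda')\}.$$
Finally, $\mathbb P^*(\delta\notin D)\to0$ uniformly on $\mathcal G_0$. By Lemma 2, for large $n$ we may take $p_0$ to be half of the last bound.

**The filtered CI.** Let $\mathcal C$ be the set of $\delta\in D$ satisfying (1), which is closed and convex. Put
$$\mathcal G=\mathcal G_0\cap\{|Z_j|\le\bar z\,\widehat Q_{jj}^{1/2}\text{ for all }j\}\cap\{\|Z\|_2^2\le Cp\}.$$
The coordinate bound fails for $Z_Y$ with limiting probability $\alpha_0/p$. In the other blocks, $(V_B)_{jj}+\|V_B\|_{\max}\ge\max\{2(V_B)_{jj},1/K\}$. Each remaining coordinate therefore fails with limiting probability at most
$$2\bar\Phi(\sqrt2\bar z)\le(\alpha_0/p)e^{-\bar z^2/2}.$$
Since $p\ge13$ and $\bar z>3$, these probabilities sum to less than $\alpha_0/4$. Markov's inequality for the Gaussian approximations bounds the failure of the last event by $\alpha_0/4+o(1)$ when $C$ is large.

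Set $t=\bar z/(30\sqrt{2K})$. Let $T$ consist of those $x$ with $0\preceq x_\Sigma\preceq tI$ and all other coordinates in $[-t,t]$. Then $T\subseteq S_t$. On $\mathcal G$, every $\delta\in th+T$ satisfies
$$\|\delta\|_\infty\le3t\le0.1\bar z\min_j\widehat Q_{jj}^{1/2},\qquad\Sigma+\delta_\Sigma/\sqrt n\succeq0.$$
Thus, for large $n$, such $\delta$ lies in $\mathcal C$, and $\varsigma\Psi(\delta)\ge0$ by Lemma 2.

On $th+T$ we have $\|\delta\|_2^2\le CNt^2\le CN^2$. By (3) and Hadamard's inequality, the conditional density of $\delta$ there is at least
$$(8\pi K)^{-p/2}\exp(-K\|\delta-Z\|_2^2)\ge e^{-CN^2}.$$
Uniformly over $1\le x\le N+1$, we have $\log\Gamma(x)=x\log N+O(N)$. Consequently,
$$\log\Gamma_N\Big(\frac{N+1}2\Big)=\frac{N^2}4\log N+O(N^2),\qquad\log\Gamma_N(N+1)=\frac{3N^2}4\log N+O(N^2).\tag{5}$$
Since $t^2\asymp\log N$, (F6) gives
$$\log\operatorname{vol}(T)=\frac{N^2}2\log t-\frac{N^2}4\log N+O(N^2)=-\frac{N^2}4\log\frac N{\log N}+O(N^2).$$
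The product of the density bound and the volume is the required $p_0$. ∎

### A.3 Proof of Theorem 4 and of the Upper Bounds in Theorems 1 and 3

On $\mathcal G$, Proposition 2 and conditional independence give
$$\mathbb P^*(\sqrt nE_M>\eta)\le e^{-M\eta/R}\qquad(0<\eta\le1).\tag{6}$$
Taking $\eta=Rx/M$ proves the first assertion of Theorem 4.

For coverage, take $\eta=\alpha_0/(4\sqrt K)$ and $M\ge(R/\eta)\log(4/\alpha_0)$. By (2), the CI contains $\tau^*$ if $\sqrt nE_M\le\eta$ and $|Z_Y|\le z_{\alpha'/2}\widehat V_Y^{1/2}-\eta$. The first condition fails with probability at most $3\alpha_0/4+o(1)$. Since $V_Y\ge1/K$, the second fails with probability at most $\alpha'+\eta\sqrt K+o(1)$. The total is $\alpha+o(1)$, which proves the three upper bounds.

For the second assertion of Theorem 4, put $h_0=(1,\mathbf 1,0,0)$. Translation along $h_0$ preserves feasibility, and $\Psi(\delta+yh_0)=\Psi(\delta)+y$. Given the data, write $\zeta=\zeta^\perp+gh_0/|h_0|_*$, where $g$ is standard normal and independent of $\zeta^\perp$.

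Given also a feasible $\zeta^\perp$, the variable $\Psi(\delta)$ has density at most $|h_0|_*/\sqrt{2\pi}$. This is at most $C\sqrt N$ on $\mathcal G_0$. A union bound over the $M$ draws completes the proof. ∎

### A.4 Proof of the Lower Bounds in Theorem 1

All our examples have independent observations of the form
$$\text{before: }X\sim\mathcal N(0,\Sigma),\ Y=X_1+\varepsilon;\qquad\text{after: }X\sim\mathcal N(\mu,V_\mu),\ Y=X_1+\varepsilon+2.\tag{7}$$
Here $X_1$ is the first control and $\varepsilon$ is an independent standard normal variable. The $\widehat V_B$ are sample covariances.

We always choose $1\le\|\Sigma\|_{\max}\le2$, $\|\mu\|_\infty\le1$, $\mu_1=0$, and $V_\mu\in\{I,I+\mathbf 1\mathbf 1^\top\}$. For centered, jointly Gaussian $A,A'$,
$$\operatorname{Var}(AA')\le2\operatorname{Var}(A)\operatorname{Var}(A').\tag{8}$$
Also $V_\gamma\succeq\Sigma$. It follows that Assumption 1 holds with $K=12$, and so does Assumption 2 when $V_\mu=I+\mathbf 1\mathbf 1^\top$.

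In this section $\delta=Z+\sigma\zeta$, and we put $\omega^2=1+\sigma^2$.

**The bound on $M_2$.** Set
$$k=\Big\lfloor\min\Big\{\frac{N-1}2,\frac1{2\lambda}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\frac{N-1}k\Big\rfloor\ge2,\qquad\nu=2k\lambda\le1.$$
Then $k\log b\asymp H$.

*Step 1: two designs.* Let $X_1\sim\mathcal N(0,\lambda)$. Index $kb$ further controls by $(i,j)$, with $i\le k$ and $j\le b$. For $\kappa\in\{0,1\}$, put
$$X_{i1}=f_i,\qquad X_{ij}=\kappa f_i+g_{ij}\quad(j\ge2),$$
where $f_i\sim\mathcal N(0,\nu)$. The $g_{ij}$ and any remaining controls are standard normal, and all these underlying variables are independent.

After treatment, take $\mu_1=0$, $\mu_{i1}=1$, all other means equal to $-1$, and $V_\mu=I+\mathbf 1\mathbf 1^\top$. Put $J=\{1\}$ if $\kappa=0$, and $J=\{1,\dots,b\}$ if $\kappa=1$.

The entries of $\Sigma$ are nonnegative and $\gamma_{ij}=0$. Hence
$$(\Sigma\beta-\gamma)_{ij}\ge\nu\beta_{i1}\qquad(\beta\in\Delta^N,\ j\in J).\tag{9}$$
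Feasibility therefore forces $\beta_{i1}\le1/(2k)$. The unique maximizer $\beta^*$ of $\mu^\top\beta$ puts mass $1/(2k)$ on each $(i,1)$ and mass $1/2$ on the first control. Its active moment constraints are exactly those indexed by $(i,j)$ with $j\in J$. Since $\mu_Y=2$, we have $F_\rho=u_\rho$ near $\theta$, for every $\rho$.

*Step 2: local expansion.* Suppose $\sqrt n\rho_n\to r<\infty$ and $\delta_n\to\delta$. With $\xi=\delta_\gamma-\delta_\Sigma\beta^*$, we claim that
$$\sqrt n\Big\{u_{\rho_n}\Big(\theta+\frac{\delta_n}{\sqrt n}\Big)-\frac12\Big\}\to\delta_\mu^\top\beta^*+\frac1\nu\sum_{i=1}^k\Big(r+\min_{j\in J}\xi_{ij}\Big).\tag{10}$$

For the lower limit, fix $\eta>0$, set
$$\beta_{i1}=\frac1{2k}+\frac{r+\min_{j\in J}\xi_{ij}-\eta}{\nu\sqrt n},$$
and put the remaining mass on the first control. This weight is feasible for large $n$. Evaluating the objective and letting $\eta\downarrow0$ gives the lower limit.

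For the upper limit, let $\beta_n$ be a perturbed maximizer. Its limit points are feasible for the population program and, by the lower limit, optimal. Thus $\beta_n\to\beta^*$. Feasibility and (9) give
$$\nu\beta_{n,i1}\le\lambda+\Big\{r+\min_{j\in J}\xi_{ij}+o(1)\Big\}\Big/\sqrt n.$$
Together with $\mu^\top\beta_n\le\sum_i\beta_{n,i1}$, this proves (10).

Given any deterministic sequence $\rho_n$, pass to a subsequence on which $\sqrt n\rho_n\to r\in[0,\infty]$. If $r=\infty$, monotonicity in $\rho$ and (10) show that $\sqrt n(\tau^*-\widehat\tau^{[m]})\to\infty$ in probability. Coverage then tends to zero. If $r<\infty$, the extended continuous mapping theorem gives
$$\nu\sqrt n(\tau^*-\widehat\tau^{[m]})\xrightarrow{d}kr+\Xi_\kappa,\qquad\Xi_\kappa=\nu(\delta_\mu^\top\beta^*-Z_Y)+\sum_{i=1}^k\min_{j\in J}\xi_{ij},$$
where $(Z,\delta)$ now has its centered Gaussian limit law.

*Step 3: fluctuations.* The variable $\Xi_\kappa$ is a minimum of centered Gaussians, one for each choice of an index $j\in J$ in every group. Let $\iota\in\{0,1\}^N$ indicate such a choice. Then $\|\iota\|_2^2=k$ and, before treatment, $\operatorname{Var}(\iota^\top X)\le2k$.

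By (8), the products $(\iota^\top X)Y$ and $(\iota^\top X)(X^\top\beta^*)$ have variance at most $Ck$. This bounds the contributions of $V_\gamma$ and $V_\Sigma$ to $\operatorname{Var}(\iota^\top\xi)$, for both $Z$ and $\zeta$. The identity parts of the covariance of $\zeta$ contribute at most $Kk$ and $2Kk\|\beta^*\|_2^2$. The post-treatment term has variance at most $C\omega^2$. By (F5),
$$\mathbb P(|\Xi_\kappa-\mathbb E\Xi_\kappa|\ge x)\le2\exp\{-cx^2/(k\omega^2)\}.\tag{11}$$

*Step 4: bias.* We have $\mathbb E\Xi_0=0$. For $\kappa=1$ and $j\ne j'$, the sampling error contributes at least $\mathbb E(X_{ij}-X_{ij'})^2\ge1$ to $\operatorname{Var}(\xi_{ij}-\xi_{ij'})$, through $\varepsilon$. The identity part of the perturbation of $\gamma$ contributes at least $2\sigma^2$. Thus (F5) gives $\mathbb E\Xi_1\le-2G$, where $G=ck\omega\sqrt{\log b}$.

Whatever the value of $r$, one of the two designs therefore has $|kr+\mathbb E\Xi_\kappa|\ge G$. On the scale $\nu\sqrt n$, the half-length of each interval tends to $\nu\sqrt3\,z_{\alpha'/2}<2z_{\alpha'/2}$.

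Suppose $G\ge4z_{\alpha'/2}$. In that design, coverage by the convex hull requires one of the $M$ scaled errors to deviate from $kr+\mathbb E\Xi_\kappa$ by at least $G/2$. By (11) and a union bound, validity implies
$$1-\alpha\le2Me^{-ck\log b}.$$
Hence $\log M\ge cH-C$. If instead $G<4z_{\alpha'/2}$, then $k\log b\le C$ and the bound is trivial.

**The bound on $M_1$.** In (7), take $\Sigma=(\lambda/2)I+\mathbf 1\mathbf 1^\top$, $\mu=0$ and $V_\mu=I$. Every simplex weight has moment discrepancy at most $\lambda/2$. With probability tending to one, and for all $\rho\ge0$,
$$\sqrt n(\widehat\tau^{[m]}-\tau^*)=Z_Y-\max_j\delta_{\mu,j}.$$
The limit law of $\delta_\mu$ is $\mathcal N(0,(1+2\sigma^2)I)$.

Coverage by the convex hull requires $\max_j\delta_{\mu,j}\le Z_Y+z_{\alpha'/2}\widehat V_Y^{1/2}$ for some draw. Choose a constant $x>0$ that the right side exceeds with limiting probability at most $(1-\alpha)/2$. Validity then requires $M\Phi(x)^N\ge(1-\alpha)/2$, so $\log M\ge cN-C$. ∎

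### A.5 Proof of Proposition 1 and of the Lower Bound in Theorem 3

Condition on the data and write $\zeta_\Sigma=\sqrt d\,(W+W')$. Here $W$ has independent standard normal entries on and below the diagonal, and $W'\sim\mathcal N(0,\widehat V_\Sigma/d)$ is independent of $W$. Put $A=\sqrt{n/d}\,U^\top\Sigma^{[m]}U$, so that $\operatorname{tr}A$ has mean $s_0$.

For a symmetric $k\times k$ matrix $P$,
$$\operatorname{Var}\{\operatorname{tr}(PU^\top WU)\}=2\|P\|_F^2-\sum_{i=1}^N(UPU^\top)_{ii}^2.\tag{12}$$
In the Frobenius inner product, the covariance of $U^\top WU$ thus has eigenvalues in $[1,2]$, and at most $N$ of them differ from $2$. Its determinant is at least $2^{q-N}$. Adding $W'$ can only increase the determinant.

Frobenius volume equals $2^{k(k-1)/4}dA$. For any $v\ge\operatorname{Var}(\operatorname{tr}A)$, the Cauchy–Schwarz inequality therefore bounds the density of $A$ with respect to $dA$ by
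$$2^{k(k-1)/4}\,2^{(N-q)/2}(2\pi)^{-q/2}\exp\{-(\operatorname{tr}A-s_0)^2/(2v)\}.\tag{13}$$
The prefactor in (13), multiplied by $\Gamma_k(\frac{k+1}2)$, equals $c_k$.

*Part (i).* Under (1), $\|W+W'\|_{\max}\le1.1\sqrt2\,\bar z\le1.6\bar z$. Any symmetric matrix $E$ satisfies
$$\operatorname{tr}(U^\top EU)=\operatorname{tr}E-\operatorname{tr}\{E(I-UU^\top)\}\le N\|E\|_{\max}(1+\sqrt{N-k}).$$
A retained draw thus has $A\succeq0$ and $\operatorname{tr}A\le s_1$. Bound the indicator of the latter event by $e^{x(s_1-\operatorname{tr}A)}$, and the exponential in (13) by one. Then (F6) gives the bound $c_kx^{-q}e^{xs_1}$. Take $x=q/s_1$.

*Part (ii).* Let $r_i=\|U^\top X_i\|_2^2\ge0$ for the pre-treatment times $i\le n$, with average $\bar r$. Then
$$\operatorname{Var}\{\operatorname{tr}(U^\top W'U)\}=\frac{\sum_i(r_i-\bar r)^2}{d(n-1)}\le\frac{n\bar r^2}d=s_0^2.$$
By (12) with $P=I$, we may take $v=2k-k^2/N+s_0^2$. The exponential in (13) is at most $\exp\{-x(\operatorname{tr}A-s_0)+x^2v/2\}$. Integrating over $A\succeq0$ with (F6) proves (ii).

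*The lower bound in Theorem 3.* In (7), take $\Sigma=n^{-1}I+\mathbf 1\mathbf 1^\top$, $\mu=0$ and $V_\mu=I+\mathbf 1\mathbf 1^\top$. Let $U$ span $\mathbf 1^\perp$, so that $k=N-1$. Then $\mathbb E\operatorname{tr}(U^\top\widehat\Sigma U)=k/n$, and $s_0\to0$ in probability. Hence $s_1\le4N\bar z$ with probability tending to one.

As in (5), $\log c_k=\frac{N^2}4\log N+O(N^2)$. By part (i), the logarithm of the retention probability is at most
$$\frac{N^2}4\log N+\frac{N^2}2\log\frac{\bar z}N+CN^2\le-\frac{N^2}4\log\frac N{\log N}+CN^2.$$
The CI is empty unless some draw is retained. Validity therefore requires $M$ times this probability bound to be at least $1-\alpha$. ∎

### A.6 Proof of Theorem 2

Enlarge $K$ so that $\|V_B\|_{\max}\le K$. By Hoeffding's inequality and $\log N=o(n)$, we have $\|\widehat V_B-V_B\|_{\max}\le1/(2K)$ with probability tending to one. The first two parts of (3) then hold.

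Choose $t=C_1\sqrt{\log N}$, with $C_1$ so large that
$$\mathbb P(\|Z\|_\infty>t/3)\le\alpha_0/4,\qquad\mathbb P^*(\|\zeta\|_\infty\le t/3)\ge1/2.$$
Put $C_0=3C_1$.

Fix a sign and take $h$ from Lemma 2. By Assumption 2 and $V_Y\ge1/K$, we can write $h_B=V_Bv_B$ with $v_B^\top V_Bv_B\le C/\lambda$. Define $\widehat h_B=\widehat V_Bv_B$. Since $\widehat Q_B\succeq\widehat V_B$,
$$|\widehat h|_*^2\le\sum_Bv_B^\top\widehat V_Bv_B.$$
The right side has mean at most $C/\lambda$. By Markov's inequality, with a larger $C$, it is at most $C/\lambda$ for both signs with probability at least $1-\alpha_0/4$.

We next compare $\widehat h$ with $h$. Let $\chi_1,\dots,\chi_n$ be the centered summands of block $B$, with average $\bar\chi$. Their coordinates are bounded, and
$$\widehat h_B=\frac n{n-1}\Big\{\frac1n\sum_i\chi_i(\chi_i^\top v_B)-\bar\chi(\bar\chi^\top v_B)\Big\}.$$
Apply symmetrization and the maximal inequality for Rademacher sums to the first term, and the Cauchy–Schwarz inequality to the second. This gives
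$$\mathbb E\|\widehat h_B-h_B\|_\infty\le C\sqrt{\frac{v_B^\top V_Bv_B\,\log N}n}+\frac Cn\to0.$$
Hence $\|\widehat h-h\|_\infty\le1/3$ with probability tending to one.

The intersection of these data events has probability at least $1-\alpha_0/2-o(1)$. On it, $\|\zeta-t\widehat h\|_\infty\le t/3$ implies
$$\|\delta-th\|_\infty\le t,\qquad\|\zeta\|_\infty\le3t,\qquad\|\delta\|_\infty\le3t.$$
For large $n$ we have $3t\le\lambda\sqrt n/4$. Such a draw is then retained, lies in $D$, and satisfies $\varsigma\Psi(\delta)\ge0$ by Lemma 2. By (F2), its conditional probability is at least $\frac12e^{-Ct^2/\lambda}\ge N^{-C/\lambda}$.

Lemma 3, applied to the retained part of $D$, now gives (6) with $R=N^{C/\lambda}$. Coverage follows as in Appendix A.3, using the Berry–Esseen theorem for $Z_Y$.

Finally, $\|Z\|_\infty=O_p(\sqrt{\log N})=o_p(\lambda\sqrt n)$, so all retained draws lie in $D$ with probability tending to one. Any two of them are within $6t$ in the maximum norm. Lemma 1 and (2) give the diameter bound. ∎

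## B Proofs of Lemmas

### B.1 Proof of Lemma 1

We use KG's device of mixing a weight with $\beta^{(0)}$. For $\delta\in D$, the weight $\beta^{(0)}$ has moment discrepancy at most $\lambda/2$, and the perturbed control means are bounded by $2K$.

Put $\eta=\|\delta-\delta'\|_\infty/\sqrt n$. A weight $\beta$ that is feasible at $\delta$ has discrepancy at most $\lambda+2\eta$ at $\delta'$. Therefore $(1-y)\beta+y\beta^{(0)}$ is feasible at $\delta'$ for
$$y=\frac{2\eta}{2\eta+\lambda/2}\le\frac{4\eta}\lambda.$$
The objective changes by at most $\eta+4Ky\le17K\eta/\lambda$. Exchanging $\delta$ and $\delta'$ shows that both endpoints move by at most this amount. Maxima and minima preserve the Lipschitz bound. ∎

### B.2 Proof of Lemma 2

Negating $(\mu_Y,\mu)$ negates $F_0$, so it suffices to treat $\varsigma=1$. Write $\delta=th+x$ with $x\in S_t$, and put $\theta'=\theta+\delta/\sqrt n$. Then $\mu_Y'\ge\mu_Y$, and $\mu'\ge\mu$ coordinatewise.

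In both cases below, $a=\pm(\beta^\circ-\beta^{(0)})/\lambda$ for a weight $\beta^\circ$ that is feasible at $\theta$. Thus $\|\Sigma a\|_\infty\le1$ and $a^\top\Sigma a\le\|a\|_1\le2/\lambda$.

*Case 1: $\mu_Y\ge\ell_0(\theta)$.* Here $F_0(\theta)=\min\{\mu_Y,u_0(\theta)\}$. Let $\beta^\circ$ attain $u_0(\theta)$, and set $w=\beta^\circ$ and $a=(\beta^\circ-\beta^{(0)})/\lambda$. Then
$$\gamma'-\Sigma'\beta^\circ=-\Big(\lambda-\frac{2t}{\sqrt n}\Big)\Sigma a+\frac{x_\gamma-x_\Sigma w}{\sqrt n},$$
which has maximum norm at most $\lambda$. So $\beta^\circ$ remains feasible, and $u_0(\theta')\ge u_0(\theta)$. Hence $F_0(\theta')\ge\min\{\mu_Y',u_0(\theta')\}\ge F_0(\theta)$.

*Case 2: $\mu_Y<\ell_0(\theta)$.* Here $F_0(\theta)=\ell_0(\theta)$. Linear programming duality gives
$$\ell_0(\theta)=\max_{y\in\mathbb R^N}\Big\{\min_j(\mu+\Sigma y)_j-\gamma^\top y-\lambda\|y\|_1\Big\}.$$
Let $\beta^\circ$ and $y$ be primal and dual solutions. Complementary slackness gives $y^\top(\Sigma\beta^\circ-\gamma)=\lambda\|y\|_1$.

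Set $a=(\beta^{(0)}-\beta^\circ)/\lambda$, so that $y^\top\Sigma a=-\|y\|_1$. Set $w=y/\|y\|_1$, or $w=0$ if $y=0$. Using the same $y$ in the dual program at $\theta'$ gives
$$\sqrt n\{\ell_0(\theta')-\ell_0(\theta)\}\ge-\|x_\Sigma y\|_\infty-y^\top(2t\Sigma a+x_\gamma)\ge(-t+2t-t)\|y\|_1=0.$$
Hence $F_0(\theta')\ge\ell_0(\theta')\ge F_0(\theta)$. ∎

### B.3 Proof of Lemma 3

Write $\delta=\mathbb E\delta+Q^{1/2}g$, where $Q$ is the covariance of $\delta$. Since $\|Q^{1/2}g\|_\infty\le2\sqrt K\|g\|_2$, Lemma 1 shows that $\Psi$ is $L$-Lipschitz in $g$ on $\{\delta\in\mathcal C\}$. By (F4), the conditional law of $\Psi(\delta)$ given $\delta\in\mathcal C$ is the law of an $L$-Lipschitz function $f$ of a standard Gaussian vector.

Put $p_1=p_0/\mathbb P(\delta\in\mathcal C)$. Both $\{f\ge0\}$ and $\{f\le0\}$ have probability at least $p_1$. If $\mathbb P(f=0)\ge p_1/2$, the claim is immediate.

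Otherwise, $\{f>0\}$ and $\{f<0\}$ both have probability at least $p_1/2$, and one of them has probability at most $1/2$. Replacing $f$ by $-f$ if needed, write $\mathbb P(f>0)=\bar\Phi(x)$ with $x\ge0$. The normal hazard rate is at least $\sqrt{2/\pi}$ on $[0,\infty)$. Applying (F3) to $\{f\le0\}$ therefore gives
$$\mathbb P(f>\eta)\le\bar\Phi(x+\eta/L)\le\bar\Phi(x)\,e^{-\sqrt{2/\pi}\,\eta/L}\le\bar\Phi(x)\Big(1-\frac\eta{2L}\Big)$$
for $\eta\le L$. Thus $\mathbb P(0<f\le\eta)\ge p_1\eta/(4L)$. Multiplying by $\mathbb P(\delta\in\mathcal C)$ completes the proof. ∎
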